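\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{Av}}

\title{Second-Order Stationarity against a Gradient Descent Follower:\\
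A Tight $\eps^{-7/4}$ Complexity at Fixed Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single loop methods for bilevel optimization advance the lower level variable by one gradient step per upper level decision. Suppose that this variable is the state of an actual follower, and that the leader pays its cost in every round. Then even a nondegenerate global minimizer of the hyperfunction can be a strict saddle point of the cost that is paid. In this paper we determine the complexity of escaping such saddles. We seek a strategy whose gradient is at most $\eps$ in every round and whose curvature is at least $-\sqrt\eps$ along deviations of any duration. We assume a smooth upper level objective that is bounded below and Lipschitz in the follower's variable, a smooth strongly convex lower level, and a fixed follower stepsize. With the problem constants fixed and the dimension unrestricted, $\Theta(\eps^{-7/4})$ oracle queries are necessary and sufficient, compared with $\Theta(\eps^{-3/2})$ for the hyperfunction. The upper bound is attained by a deterministic cubic regularized Newton method that returns a periodic strategy of period $\cO(\eps^{-1/4})$, which is the shortest possible in the worst case. The lower bound holds for randomized algorithms with derivatives of all orders, already for a quadratic follower in the plane.
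\end{abstract}

\section{Introduction}\label{sec:1}

Bilevel optimization describes a leader whose cost depends on the decision of an optimizing follower. It is a standard model for hyperparameter selection, pricing and the regulation of networks. We consider the nonconvex-strongly-convex (NCSC) problem
\begin{equation}\label{eq:blo}
 \min_{x\in\RR^m}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\RR^n}g(x,y),
\end{equation}
where $g(x,\cdot)$ is strongly convex. As the hyperfunction $\Phi$ may be nonconvex, the usual goal is an $\eps$-second order stationary point (SOSP), that is, a point with $\|\nabla\Phi(x)\|\le\eps$ and $\nabla^2\Phi(x)\succeq-\sqrt\eps I$. \citet{huang} find one in $\tilde\cO(\eps^{-2})$ iterations, and \citet{yang} in $\tilde\cO(\eps^{-3/2})$. \citet{bi} remove the logarithm with a single loop version, called SLCRN, of the cubic regularized Newton (CRN) method of \citet{np}. Their rate matches the single level lower bound of \citet{carmon}. In SLCRN the lower level iterate advances by
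\begin{equation}\label{eq:gd}
 y_{k+1}=y_k-\beta\nabla_yg(x_k,y_k).
\end{equation}

One motivation given by \citet{bi} is real time operation, where the lower level has no time to settle between two decisions. If \eqref{eq:gd} is only a numerical device, then $\Phi$ is the right objective. But $y_k$ may be the state of a market, a traffic network or a learning agent, and then the leader pays $f(x_k,y_k)$ in round $k$. In that case $\Phi(x)$ is the long run cost of the \emph{constant} strategy $x_k\equiv x$, and $\nabla^2\Phi$ compares this strategy only with other constant ones. It is well known in control theory that oscillating can be cheaper \citep{bfg}. An algorithm can thus escape every saddle of $\Phi$ and still stop at a saddle of the cost that the leader pays.

We now formulate the condition that rules this out. A \emph{strategy} is a bounded sequence $X=(x_k)_{k\in\ZZ}$. Its \emph{response} is the unique bounded solution $(y_k)$ of \eqref{eq:gd}; a follower started anywhere approaches it geometrically. A \emph{deviation} is a finitely supported sequence $D=(d_k)_{k\in\ZZ}$. If $(\tilde y_k)$ is the response to $X+D$, then the deviation changes the total cost by
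\begin{equation}\label{eq:exp}
 \cE_X(D):=\sum_{k\in\ZZ}\bigl[f(x_k+d_k,\tilde y_k)-f(x_k,y_k)\bigr]
 =\sum_k\langle G_k,d_k\rangle+\frac12Q_X(D)+\cO\Bigl(\sum_k\|d_k\|^3\Bigr).
\end{equation}
The vectors $G_k$ and the quadratic form $Q_X$ are computed in Section~\ref{sec:2}.

\begin{definition}[Dynamic SOSP]\label{def:sosp}
A strategy $X$ is a dynamic $(\eps,\gamma)$-SOSP if
\[
 \sup_k\|G_k\|\le\eps,\qquad Q_X(D)\ge-\gamma\sum_k\|d_k\|^2\quad\text{for every deviation }D.
\]
It is a dynamic $\eps$-SOSP if this holds with $\gamma=\sqrt\eps$.
\end{definition}

For $\eps=\gamma=0$ these are the second order necessary conditions for no small deviation to be profitable. They involve infinitely many variables, and the obvious way to enforce them is inefficient. An unstable constant strategy gives way to a cycle, that cycle may be unstable against a longer period, and repeating the process multiplies the periods. This leads to two questions. Can a dynamic SOSP be found with polynomially many queries, independently of the horizon and the dimension? Is it harder to find than an SOSP of $\Phi$? We show that the answer to both is yes, and we find the exact exponent.

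\subsection{Our Contributions}

We work under Assumptions~\ref{as:g}--\ref{as:init}: the lower level is strongly convex, $f$ and $\nabla_yg$ have bounded Lipschitz second derivatives, $\nabla_yg$ is Lipschitz, and $f$ is bounded below and Lipschitz in $y$. A query returns $f$, $\nabla_yg$ and their first two derivatives at one point. These are the orders of derivatives that SLCRN uses. Below, the smoothness constants, the strong convexity modulus and the initial gap are fixed, and $\sqrt\eps\le\gamma$ with $\gamma$ small.

\begin{itemize}[leftmargin=1.6em]
\item \textbf{A horizon free and dimension free method.} Our cyclic CRN method (CCRN) deterministically finds a dynamic $(\eps,\gamma)$-SOSP with $\cO(\beta^{-1}\gamma^{-1/2}\eps^{-3/2})$ queries. Its output has period $\cO(\beta^{-1}\gamma^{-1/2})$ (Theorem~\ref{thm:upper}). For fixed $\beta$ it can also be run using only states that the follower really visits, at the cost of one logarithmic factor (Corollary~\ref{cor:online}).

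\item \textbf{A matching lower bound.} In high dimension, every randomized algorithm needs $\Omega(\gamma^{-1/2}\eps^{-3/2})$ queries, even if it sees all derivatives and may output an aperiodic strategy (Theorem~\ref{thm:lower}). For fixed $\beta$, the complexity of a dynamic $\eps$-SOSP is therefore $\Theta(\eps^{-7/4})$. The whole increase over $\eps^{-3/2}$ is due to the curvature condition, because a constant strategy can meet the gradient condition.

\item \textbf{The optimal period.} On the same instances, every dynamic $(\eps,\gamma)$-SOSP takes the follower through $\Omega(\beta^{-1}\gamma^{-1/2})$ distinct states. The period used by CCRN is thus optimal in both $\beta$ and $\gamma$.
\end{itemize}

We do not determine the optimal dependence of the number of queries on $\beta$ or on the other problem constants.

\subsection{Related Work}

The closest works are \citet{bi}, from which we take the single loop setting and the goal of a deterministic second order guarantee, and \citet{bfg}, which introduced the second order test for constant strategies. We are not aware of earlier oracle complexity bounds for Definition~\ref{def:sosp}.

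\subsubsection*{Complexity of Bilevel Optimization}
Nonasymptotic analyses of \eqref{eq:blo} go back to \citet{gw} for double loop methods and \citet{hong} for single loop methods; see \citet{gu} for a recent single loop first order method. \citet{cjz} prove first order lower bounds in the condition number. \citet{zhou} obtain nearly matching second order bounds in the minimax case. All of these measure stationarity of the static problem. The exponent $7/4$ is also familiar from accelerated gradient methods \citep{carmon18}. There it reflects the lack of a Hessian, whereas here it persists when all derivatives are available.

\subsubsection*{Periodic Control and Learning Followers}
The frequency domain condition in Proposition~\ref{prop:pi} is the discrete time form of the $\pi$-test of \citet{bfg}; see also \citet{bg} and \citet{colonius}. Economic model predictive control studies when steady or periodic operation is optimal, and how a receding horizon controller achieves it \citep{angeli,mg}. In game theory, \citet{deng} show that a leader can do better than the Stackelberg value against some no-regret learners. That a lagging follower can be exploited is thus not new. Our contribution is the cost of computing a strategy that leaves no such local gain.

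\subsubsection*{Techniques}
Lemma~\ref{lem:ims} uses the IMS localization formula from spectral theory \citep{cfks}. Storing one Taylor model per term and renewing the models separately is the idea of incremental majorization and incremental Newton methods \citep{mairal,rk,kmr}; in our setting the terms are coupled through the follower. The lower bound uses the random functions of \citet{carmon} as components. Its main lemma relies on amplitude scaling, a classical device for superquadratic variational problems \citep{nehari}.

\section{Second Order Stationarity against a Single Loop Follower}\label{sec:2}

In this section we state the assumptions, compute the terms of \eqref{eq:exp}, and compare Definition~\ref{def:sosp} with stationarity of $\Phi$. The proofs are in Appendix~\ref{app:2}.

\subsection{The Dynamic Hypergradient and Hyper-Hessian}

Write $z=(x,y)$ and $q=\nabla_yg$. The first and second derivatives of $q$ in $z$ are $\partial q$ and $\partial^2q$, and its partial Jacobians are $\partial_xq$ and $\partial_yq$. Vectors carry the Euclidean norm, and derivatives the induced norm. For a sequence of vectors, $\|\cdot\|_\nu$ is the $\ell^\nu$ norm of their lengths.

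\begin{assumption}\label{as:g}
The map $q$ is twice continuously differentiable, with $\mu I\preceq\partial_yq\preceq L_gI$ for some $\mu>0$. Moreover $\|\partial_xq\|\le L_g$, $\|\partial^2q\|\le L_g$, and $\partial^2q$ is $L_g$-Lipschitz. The follower's stepsize satisfies $0<\beta\le1/L_g$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is twice continuously differentiable, $\|\nabla_yf\|\le L_f$, $\|\nabla^2f\|\le L_f$, and $\nabla^2f$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:init}
We are given $(x^0,y^0)$ with $\Phi(x^0)-\inf f\le\Delta$ and $\|y^0-y^*(x^0)\|\le\Delta$.
\end{assumption}

These are the usual smoothness conditions for second order bilevel methods. Unlike \citet{bi}, we do not bound $\nabla_xf$ or the first derivatives of $g$. We need a lower bound on $f$, and not only on $\Phi$, because a moving leader can pay less than $\inf\Phi$. Algorithms know $L_f,L_g,\mu,\beta$ and $\Delta$. In Sections~\ref{sec:2}--\ref{sec:4} and their proofs, $C$ and $c$ denote positive constants that depend only on $L_f,L_g,\mu$, unless stated otherwise.

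Let $X$ be a strategy with \emph{trajectory} $z_k=(x_k,y_k)$. Let $(p_k)$ be the unique bounded solution of the backward recursion
\begin{equation}\label{eq:adj}
 p_k=p_{k+1}-\beta\bigl(\partial_yq(z_k)^\top p_{k+1}-\nabla_yf(z_k)\bigr),
\end{equation}
and put
\begin{equation}\label{eq:GW}
 G_k=\nabla_xf(z_k)-\partial_xq(z_k)^\top p_{k+1},\qquad
 W_k=\nabla^2f(z_k)-\langle p_{k+1},\partial^2q(z_k)\rangle.
\end{equation}
For a deviation $D$, let $\xi_k=(d_k,v_k)$, where $(v_k)$ is the bounded solution of the linearized dynamics, and define
\begin{equation}\label{eq:Q}
 v_{k+1}=v_k-\beta\,\partial q(z_k)\xi_k,\qquad Q_X(D)=\sum_k\xi_k^\top W_k\xi_k.
\end{equation}

\begin{proposition}\label{prop:exp}
Under Assumptions~\ref{as:g} and~\ref{as:f}, every strategy $X$ and deviation $D$ satisfy
\[
 \Bigl|\cE_X(D)-\sum_k\langle G_k,d_k\rangle-\tfrac12Q_X(D)\Bigr|\le C\|D\|_3^3.
\]
\end{proposition}

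This gives the operational meaning of a dynamic $\eps$-SOSP. If the leader changes any finite number of its actions by at most $\sqrt\eps$ each, it saves at most $C\eps^{3/2}$ per changed action, all later effects included.

\subsection{The Hyperfunction Alone Is Not Enough}

For a constant strategy $x_k\equiv x$ we have $y_k=y^*(x)$, and $W_k=W$ does not depend on $k$. With the derivatives of $q$ evaluated at $(x,y^*(x))$, set
\[
 \Xi(\omega)=-\Bigl(\partial_yq+\frac{e^{\mathrm i\omega}-1}{\beta}I\Bigr)^{-1}\partial_xq,\qquad
 \Pi(\omega)=\begin{pmatrix}I\\ \Xi(\omega)\end{pmatrix}^{\!*}W\begin{pmatrix}I\\ \Xi(\omega)\end{pmatrix}.
\]

\begin{proposition}[The $\pi$-test]\label{prop:pi}
Under Assumptions~\ref{as:g} and~\ref{as:f}, the constant strategy $x$ is a dynamic $(\eps,\gamma)$-SOSP if and only if $\|\nabla\Phi(x)\|\le\eps$ and $\Pi(\omega)\succeq-\gamma I$ for every real $\omega$. Moreover, $\Pi(0)=\nabla^2\Phi(x)$.
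\end{proposition}

An SOSP of $\Phi$ is therefore tested at frequency zero only. The other frequencies matter even when the follower is perfectly conditioned.

\begin{example}\label{ex:sin}
Let $m=n=1$, $\beta\in(0,1]$, $g(x,y)=\frac12(y-x)^2$ and $f(x,y)=2\sin x\sin y-\sin^2x$. Then $\Phi(x)=\sin^2x$, so $x=0$ is a nondegenerate global minimizer with value $0$. At this point
\[
 \Pi(0)=2,\qquad \Pi(\pi)=-2-\frac{4\beta}{2-\beta}<-2.
\]
The alternating strategy $x_k=(-1)^k\pi/2$ has response $y_k=-\beta x_k/(2-\beta)$ and pays less than $-1$ in every round. Neither the negative curvature nor the gain vanishes as $\beta\to0$.
\end{example}

\section{Reduction to a Short Cycle}\label{sec:3}

We now show that a single period, chosen in advance, is enough to control deviations of every duration. Our algorithm uses a different model of $(f,q)$ in each round of a cycle, so we allow the data to depend on the round. The proofs are in Appendix~\ref{app:3}.

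\begin{definition}\label{def:reg}
Let $\theta=1-\beta\mu/2$. A $K$-regular system of period $P$ is a $P$-periodic sequence of $C^2$ maps $f_k:\RR^{m+n}\to\RR$ and $q_k:\RR^{m+n}\to\RR^n$ with the following properties. The derivatives $\nabla_yf_k$, $\nabla^2f_k$, $\partial q_k$ and $\partial^2q_k$ have norm at most $K$, the second derivatives are $K$-Lipschitz, and $\|I-\beta\partial_yq_k\|\le\theta$.
\end{definition}

We identify a $P$-periodic strategy with a point $X\in(\RR^m)^P$, and take norms over one period. Its trajectory $Z=(z_k)$ is given by the periodic solution of $y_{k+1}=y_k-\beta q_k(z_k)$. Its \emph{cycle cost} is $\cC(X)=\sum_{k=0}^{P-1}f_k(z_k)$. The \emph{true system} $f_k=f$, $q_k=q$ is regular, and for it $\cC(X)/P$ is the long run cost per round.

\begin{lemma}\label{lem:stab}
The cycle cost of a regular system is $C^2$, and $\nabla\cC(X)=(G_k)_{k=0}^{P-1}$, computed from \eqref{eq:adj}--\eqref{eq:GW} with $(f_k,q_k)$ in round $k$. Consider two $K$-regular systems of period $P$ with strategies $X$ and $X'$. For $j=0,1,2$, suppose that the $j$th derivatives of all $f_k-f'_k$ and $q_k-q'_k$ have norm at most $\eta_j$. Put $t=\|X-X'\|_\infty+\eta_0$. Then, with $C$ depending only on $K$ and $\mu$,
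\[
 \|\nabla\cC(X)-\nabla\cC'(X')\|_\infty\le C(t+\eta_1),\qquad
 \|\nabla^2\cC(X)-\nabla^2\cC'(X')\|\le C(t+\eta_1+\eta_2).
\]
\end{lemma}

In particular, $\nabla^2\cC$ is Lipschitz with a constant that is independent of $P$ and $\beta$.

\begin{lemma}\label{lem:ims}
Under Assumptions~\ref{as:g} and~\ref{as:f}, let $X$ have period $P\ge4$. If $\nabla^2\cC(X)\succeq-\gamma'I$ for the true system, then every deviation $D$ satisfies
\[
 Q_X(D)\ge-\Bigl(\gamma'+\frac{C}{\beta^2P^2}\Bigr)\|D\|_2^2.
\]
\end{lemma}

It thus suffices to find an SOSP of $\cC$ for one period $P$ of order $\beta^{-1}\gamma^{-1/2}$. As a baseline, consider applying CRN to $\cC$ directly. The initial gap is $P\Delta$, so the standard bound is $\cO(P\eps^{-3/2})$ iterations. Each iteration evaluates derivatives at $P$ points. For fixed $\beta$ and $\gamma=\sqrt\eps$ this gives $\cO(\eps^{-2})$ queries, before counting the computation of the response. The next section removes one factor of $P$.

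\section{A Cyclic Cubic Regularized Newton Method}\label{sec:4}

\subsection{The CCRN Algorithm}

For each round $k$ of the cycle, CCRN stores an \emph{anchor} $a_k\in\RR^{m+n}$ at which the oracle has been queried. Let $\mathcal T_af$ and $\mathcal T_aq$ be the second order Taylor polynomials at $a$. The models in round $k$ are
\begin{equation}\label{eq:models}
 \hat f_k(z)=\mathcal T_{a_k}f(z)+A\|z-a_k\|^3,\qquad \hat q_k(z)=\mathcal T_{a_k}q(z).
\end{equation}
The \emph{model trajectory} of $X$ is the periodic solution of $y_{k+1}=y_k-\beta\hat q_k(z_k)$ with $\|z_k-a_k\|<4r$ for all $k$. The \emph{model cost} is $\Psi(X)=\sum_{k=0}^{P-1}\hat f_k(z_k)$. We will show that the model trajectory exists and is unique whenever the algorithm uses it. Computing $\Psi$ and its derivatives takes no queries. As is usual in oracle complexity, we assume that the model trajectory and the cubic subproblem are computed exactly.

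\begin{algorithm}[h]
\caption{Cyclic Cubic Regularized Newton method (CCRN)}\label{alg:ccrn}
\textbf{Input:} $(x^0,y^0)$, period $P$, radius $r$, weights $A$ and $M$; set $s=r\mu/(5L_g)$\;
\textbf{Initialization:} take $\lceil(\beta\mu)^{-1}\log(1+\Delta/r)\rceil$ steps of \eqref{eq:gd} from $y^0$ at $x^0$, reaching $\bar y$\;
Query $(x^0,\bar y)$, and set $x_k=x^0$ and $a_k=(x^0,\bar y)$ for $k=0,\dots,P-1$\;
\While{true}{
 Compute $D\in\arg\min_D\bigl\{\langle\nabla\Psi(X),D\rangle+\frac12\langle\nabla^2\Psi(X)D,D\rangle+\frac M6\|D\|_2^3\bigr\}$\;
 \lIf{$\|D\|_2\le s$}{\Return the periodic strategy $X+D$}
 Set $X\gets X+sD/\|D\|_2$, and let $(z_k)$ be its model trajectory\;
 For every $k$ with $\|z_k-a_k\|>r$, replace $a_k$ by any point within $r/2$ of $z_k$ (for instance $z_k$ itself) and query it\;
}
\end{algorithm}

\subsection{Why We Need Anchors}

A descent direction of $\cC$ may be concentrated in one round or spread over the whole cycle. In both cases a step is only guaranteed to gain an amount of order $\eps^{3/2}$, which cannot pay for $P$ new queries. CCRN therefore renews a model only when its round has moved a distance $r\asymp\sqrt\eps$ from the anchor. The cubic term in \eqref{eq:models} accounts for this cost. By the time of a renewal it has grown to at least $Ar^3$, and moving the anchor releases most of that amount. For large $A$ the release outweighs the effect of the changed dynamics on all other rounds. Every query in the main loop then lowers $\Psi$ by at least $r^3$.

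\subsection{Main Convergence Result}

\begin{theorem}[Convergence of Algorithm~\ref{alg:ccrn}]\label{thm:upper}
Under Assumptions~\ref{as:g}--\ref{as:init}, there are constants $A,M,c,C$, depending only on $L_f,L_g,\mu$, with the following property. Let $0<\eps\le\gamma^2\le1$, and run Algorithm~\ref{alg:ccrn} with
\[
 r=c\sqrt\eps,\qquad P=\max\bigl\{4,\lceil(c\beta\sqrt\gamma)^{-1}\rceil\bigr\}.
\]
Then it returns a $P$-periodic dynamic $(\eps,\gamma)$-SOSP whose cost per round is at most $\Phi(x^0)+C\eps^{3/2}$. The numbers of iterations and of queries are both at most
\[
 C(1+\Delta)\,\beta^{-1}\gamma^{-1/2}\eps^{-3/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:4}. The size of $P$ matters only when Lemma~\ref{lem:ims} is applied. With $P=1$ the same proof gives an $\eps$-SOSP of $\Phi$ in $\cO(\eps^{-3/2})$ queries after the initialization, which is the rate of SLCRN.

SLCRN queries a Newton point that the follower never visits. The freedom in choosing the anchors allows CCRN to avoid such queries.

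\begin{corollary}\label{cor:online}
In the setting of Theorem~\ref{thm:upper}, fix $\beta$ and $\Delta$. Suppose that the follower starts at $y^0$ and obeys \eqref{eq:gd} without being reset. Suppose also that in each round the oracle can be queried only at the pair actually played. Then Algorithm~\ref{alg:ccrn} can be carried out in $\cO(\gamma^{-1/2}\eps^{-3/2}\log(2/\eps))$ rounds of play.
\end{corollary}

\section{A Matching Lower Bound}\label{sec:5}

All rounds of a cycle use the same functions $f$ and $g$, so one might hope to share the work between them. We show that in the worst case this cannot remove the factor $\gamma^{-1/2}$. An algorithm here chooses its queries and its output strategy as measurable functions of earlier answers and a random seed.

\begin{theorem}\label{thm:lower}
Fix $L_f,\Delta>0$ and $L_g\ge\mu>0$. There are $c,\gamma_0>0$, depending only on $L_f$ and $\Delta$, with the following property. For all $0<\beta\le1/L_g$ and $0<\eps\le\gamma\le\gamma_0$, there is a distribution over $C^\infty$ instances that satisfy Assumptions~\ref{as:g}--\ref{as:init}, with $n=2$, a fixed quadratic $g$, and $m$ polynomial in $1/\eps$, such that:
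\begin{enumerate}[label=(\roman*)]
\item On each instance, the response to every dynamic $(\eps,\gamma)$-SOSP takes at least $c/(\beta\mu\sqrt\gamma)$ distinct values. In particular, no such strategy has a shorter period.
\item Any randomized algorithm that makes at most $c\gamma^{-1/2}\eps^{-3/2}$ queries returns a dynamic $(\eps,\gamma)$-SOSP with probability at most $1/4$. This holds even if a query returns the derivatives of all orders.
\end{enumerate}
\end{theorem}

\subsection{The Hard Instance}

We use the following result as a black box.

\begin{proposition}[\citet{carmon}, Lemmas 1, 5 and 6]\label{prop:carmon}
There is an absolute constant $c_1$ with the following property. For every integer $T\ge1$ and every $p\in(0,1)$, let $d=\lceil52\cdot230^2\,T^2\log(2T^2/p)\rceil$. There is a random $C^\infty$ function $F:\RR^d\to\RR$ such that $|F|\le12T$ and $\nabla F,\nabla^2F$ are $c_1$-Lipschitz. Moreover, put $\widehat F=F+\frac1{10}\|\cdot\|^2$. If a randomized algorithm generates $w^{(1)},\dots,w^{(T)}$, seeing all derivatives of $\widehat F$ at its earlier points, then with probability at least $1-p$ we have $\|\nabla\widehat F(w^{(t)})\|>1/2$ for all $t\le T$.
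\end{proposition}

Here $\widehat F$ is their function $\hat f_{T;U}$. The bound on $|F|$ holds because $F$ is a sum of $T$ terms, each of size at most $e\sqrt{2\pi e}<12$.

Fix three smooth functions. The function $V:[0,\infty)\to\RR$ equals $-t^2-t^4$ on $[0,1]$ and is constant on $[2,\infty)$. The function $\varphi:[0,\infty)\to[0,1]$ vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. The function $\chi:\RR\to[0,1]$ equals $1$ on $[0,1]$ and is supported in $[-\frac12,\frac32]$. Let $\eta,\delta\in(0,\frac1{50}]$ and $c_0>0$ be small absolute constants, chosen in the proof, and set $\sigma=c_0\min\{L_f,\Delta\}$. Define
\begin{equation}\label{eq:par}
 \alpha=\beta\mu,\quad N=\Bigl\lfloor\frac1\alpha\sqrt{\frac{\sigma\delta^3}{\gamma}}\Bigr\rfloor,\quad
 \Lambda=\alpha N,\quad J=\lfloor\Lambda\rfloor,\quad
 \ell=\sqrt{\frac{2\eps}{\sigma}},\quad T=\Bigl\lfloor\frac{\eta\delta}{12\ell^3}\Bigr\rfloor.
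\end{equation}
Note that $\alpha\le1$. We take $\gamma_0$ small enough that $\Lambda\ge8$, $\ell\le1$ and $T\ge1$.

The leader's variable is $x=(u,w)$, with $u\in\RR^2$ and $w=(w_0,\dots,w_{J-1})\in(\RR^d)^J$. The follower has $y\in\RR^2$ and $g=\frac\mu2\|y-u\|^2$. Let $R$ be the rotation by $2\pi/N$, and put $\Gamma=I+(R-I)/\alpha$, so that $\|\Gamma\|\le1+2\pi/\Lambda\le2$. The update \eqref{eq:gd} becomes
\begin{equation}\label{eq:rot}
 y_{k+1}=(1-\alpha)y_k+\alpha u_k=Ry_k+\alpha e_k,\qquad e_k:=u_k-\Gamma y_k.
\end{equation}

\emph{Sector} $i$ consists of the points whose angle lies in $[2\pi i/J,2\pi(i+1)/J)$. Let $F_0,\dots,F_{J-1}$ be independent copies of $F$ with $p=1/(4J)$, and put
\[
 b_i(y)=\varphi\Bigl(\frac{\|y\|}\Lambda\Bigr)\sum_{l\in\ZZ}\chi\Bigl(\frac{J\arg y}{2\pi}-i-lJ\Bigr),\qquad
 h_i(w_i)=\ell^3F_i(w_i/\ell).
\]
The initial point is the origin, and the upper level objective is
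\begin{equation}\label{eq:hard}
 \frac{f(u,w,y)}{\sigma}=\sqrt{1+\|u-\Gamma y\|^2}-1+\frac{\delta^2}{\Lambda^2}\|u\|^2
 +\delta V\Bigl(\frac{\|y\|}{\Lambda}\Bigr)+\sum_{i=0}^{J-1}b_i(y)h_i(w_i)+\frac{\ell}{10}\|w\|^2.
\end{equation}

\subsection{Why Short Cycles Fail}

The square root in \eqref{eq:hard} rewards the leader for rotating the follower slowly. The potential $V$ pushes the follower out to a radius of order $\Lambda\asymp\gamma^{-1/2}$. A circle of that radius has room for $J$ independent hard problems of constant depth, and each of them costs $T\asymp\eps^{-3/2}$ queries.

The difficulty is that these problems change the landscape. They can exert tangential forces of constant size, while the forces from $V$ have size $1/\Lambda$. One must exclude that a few solved sectors hold a cheap orbit in place, as happens through pinning in Frenkel--Kontorova chains \citep{aubry}. We do this by testing only two kinds of deviations. Near the origin, where the hard terms vanish, we use a rotating wave. Everywhere else we use radial scaling, which preserves all angles and so is unaffected by tangential forces.

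\begin{lemma}\label{lem:tour}
For every realization of \eqref{eq:hard}, the response to every dynamic $(\eps,\gamma)$-SOSP takes at least $N/2$ distinct values. It also visits at least $J/4$ sectors at radius at least $\Lambda/2$.
\end{lemma}

In each of these sectors, the gradient condition forces the leader to have solved the corresponding hard problem. Appendix~\ref{app:5} proves Lemma~\ref{lem:tour} and deduces Theorem~\ref{thm:lower}. Together with Theorem~\ref{thm:upper}, this gives the complexity $\Theta(\gamma^{-1/2}\eps^{-3/2})$ for fixed $\beta$ and $\sqrt\eps\le\gamma\le\min\{1,\gamma_0\}$. For slow followers the two bounds differ by the factor $1/\beta$, and we leave that gap open.

\appendix

\section{Proof of Results in Section~\ref{sec:2}}\label{app:2}

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:filter}
Let $a,b$ be bounded nonnegative sequences on $\ZZ$ or on $\ZZ/P\ZZ$, with $a_{k+1}\le\theta a_k+\beta b_k$ for all $k$. Then $\|a\|_\nu\le(2/\mu)\|b\|_\nu$ for $1\le\nu\le\infty$. The same holds if instead $a_k\le\theta a_{k+1}+\beta b_k$.
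\end{lemma}

\begin{proof}
Iteration gives $a_k\le\beta\sum_{j\ge0}\theta^jb_{k-1-j}$. Apply the triangle inequality in $\ell^\nu$ and use $\beta/(1-\theta)=2/\mu$. The second case follows by reversing time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

We argue for any $K$-regular system (Definition~\ref{def:reg}) and in two settings at once. In the first, $X$ is bounded, $D$ is finitely supported and sums run over $\ZZ$. In the second, $X$ and $D$ are $P$-periodic, sums run over one period, and $\cE_X(D)$ means $\cC(X+D)-\cC(X)$.

Each of the recursions for $y$, $p$ and $v$ defines a $\theta$-contraction on bounded sequences. Hence it has a unique bounded solution, which is periodic when the data are. By Lemma~\ref{lem:filter}, $\|p\|_\infty\le2K/\mu$. Define
\[
 \cL_k(z)=f_k(z)-\langle p_{k+1},q_k(z)\rangle+\beta^{-1}\langle p_{k+1}-p_k,y\rangle.
\]
By \eqref{eq:adj} and \eqref{eq:GW}, $\nabla\cL_k(z_k)=(G_k,0)$ and $\nabla^2\cL_k(z_k)=W_k$. Also, $\nabla^2\cL_k$ is bounded by $C$ and is $C$-Lipschitz. Along any trajectory $(\tilde z_k)$ of the system,
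\[
 \cL_k(\tilde z_k)=f_k(\tilde z_k)+\beta^{-1}\bigl(\langle p_{k+1},\tilde y_{k+1}\rangle-\langle p_k,\tilde y_k\rangle\bigr).
\]
Let $(\tilde z_k)$ be the trajectory of $X+D$, and put $\zeta_k=\tilde z_k-z_k$. We have
$\|\tilde y_{k+1}-y_{k+1}\|\le\theta\|\tilde y_k-y_k\|+\beta K\|d_k\|$, and $\|v_k\|$ obeys the same inequality. Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:lp}
 \|\zeta\|_\nu+\|\xi\|_\nu\le C\|D\|_\nu\qquad(1\le\nu\le\infty).
\end{equation}
In particular $\zeta$ is summable. The extra terms in $\cL_k$ therefore telescope, and Taylor's theorem gives
\[
 \cE_X(D)=\sum_k\bigl[\cL_k(\tilde z_k)-\cL_k(z_k)\bigr]
 =\sum_k\langle G_k,d_k\rangle+\frac12\sum_k\zeta_k^\top W_k\zeta_k+\cO(\|\zeta\|_3^3).
\]
It remains to replace $\zeta$ by $\xi$. Expanding $q_k$ at $z_k$ gives
\[
 \|\zeta_{k+1}-\xi_{k+1}\|\le\theta\|\zeta_k-\xi_k\|+\tfrac12\beta K\|\zeta_k\|^2,
\]
so $\|\zeta-\xi\|_{3/2}\le C\|\zeta\|_3^2$. By H\"older's inequality and \eqref{eq:lp},
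\[
 \sum_k\bigl|\zeta_k^\top W_k\zeta_k-\xi_k^\top W_k\xi_k\bigr|
 \le C\|\zeta-\xi\|_{3/2}\bigl(\|\zeta\|_3+\|\xi\|_3\bigr)\le C\|D\|_3^3.
\]
This proves the expansion in both settings.

In the periodic setting the response is a $C^2$ function of $X$ by the implicit function theorem, so $\cC$ is $C^2$. The expansion then identifies its derivatives:
\begin{equation}\label{eq:cyc}
 \nabla\cC(X)=(G_k)_{k=0}^{P-1},\qquad
 \langle\nabla^2\cC(X)D,D\rangle=\sum_{k=0}^{P-1}\xi_k^\top W_k\xi_k,
\end{equation}
where $\xi$ is the periodic solution of the recursion in \eqref{eq:Q}. \qed

\subsection{Proof of Proposition~\ref{prop:pi}}

For $P=1$ we have $\cC=\Phi$, and the constant solution of the recursion in \eqref{eq:Q} is $v=\Xi(0)d$. So \eqref{eq:cyc} gives $G_k=\nabla\Phi(x)$ and $\nabla^2\Phi(x)=\Pi(0)$.

For a deviation $D$, let $\hat d(\omega)=\sum_kd_ke^{-\mathrm ik\omega}$, and define $\hat v$ in the same way. Then \eqref{eq:Q} gives $\hat v=\Xi\hat d$, and by Parseval's identity
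\[
 Q_X(D)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat d(\omega)^*\,\Pi(\omega)\,\hat d(\omega)\,d\omega.
\]
The form $Q_X$ thus comes from a bounded symmetric operator on $\ell^2$ whose complexification is unitarily equivalent to multiplication by the continuous Hermitian matrix $\Pi$. Deviations are dense in $\ell^2$, so $\inf_{D\ne0}Q_X(D)/\|D\|_2^2=\min_\omega\lambda_{\min}(\Pi(\omega))$. \qed

\section{Proof of Results in Section~\ref{sec:3}}\label{app:3}

\subsection{Proof of Lemma~\ref{lem:stab}}

The first claim is \eqref{eq:cyc}. For the comparison, we subtract the recursions of the two systems and apply Lemma~\ref{lem:filter} each time. From
\[
 \|y_{k+1}-y'_{k+1}\|\le\theta\|y_k-y'_k\|+\beta\bigl(K\|x_k-x'_k\|+\eta_0\bigr)
\]
we get $\|Z-Z'\|_\infty\le Ct$. Along the two trajectories, the first derivatives of the data therefore differ by at most $C(t+\eta_1)$, and the second derivatives by at most $C(t+\eta_2)$. Since $\|p'\|_\infty\le C$, recursion \eqref{eq:adj} gives
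\[
 \|p_k-p'_k\|\le\theta\|p_{k+1}-p'_{k+1}\|+\beta C(t+\eta_1).
\]
Hence $\|p-p'\|_\infty\le C(t+\eta_1)$. By \eqref{eq:GW} this proves the gradient bound, and it also gives $\|W_k-W'_k\|\le C(t+\eta_1+\eta_2)$. Finally, for a common periodic direction $D$,
\[
 \|v_{k+1}-v'_{k+1}\|\le\theta\|v_k-v'_k\|+\beta C(t+\eta_1)\|\xi'_k\|.
\]
With \eqref{eq:lp} this yields $\|\xi-\xi'\|_2\le C(t+\eta_1)\|D\|_2$. Substituting these bounds into \eqref{eq:cyc} proves the Hessian bound. \qed

\subsection{Proof of Lemma~\ref{lem:ims}}

\emph{Decay of the Hessian.} Solving the recursion in \eqref{eq:Q} gives $\xi_k=\sum_{j\le k}B_{kj}d_j$, where $\|B_{kk}\|=1$ and $\|B_{kj}\|\le C\beta\theta^{k-j}$ for $j<k$. Here we used $\theta\ge\frac12$. Hence
\[
 Q_X(D)=\sum_{i,j}d_i^\top H_{ij}d_j,\qquad H_{ij}=\sum_{k\ge\max\{i,j\}}B_{ki}^\top W_kB_{kj}.
\]
For $i\ne j$ we have $\|H_{ij}\|\le C\theta^{|i-j|}\bigl(\beta+\beta^2/(1-\theta)\bigr)$. Thus $\|H_{ij}\|\le b_{i-j}$, where $b_l:=C\beta\theta^{|l|}$, and
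\begin{equation}\label{eq:moment}
 \sum_{l\ne0}l^2b_l\le\frac{C\beta}{(1-\theta)^3}\le\frac C{\beta^2}.
\end{equation}

\emph{Short deviations.} Suppose that any two indices in the support of $D$ differ by less than $P/2$. We may then also regard $D$ as a direction on the cycle. The matrices $B_{kj}$ and $W_k$ are unchanged when all indices are shifted by $P$. Rearranging the absolutely convergent sum in \eqref{eq:cyc} therefore gives
\[
 \langle\nabla^2\cC(X)D,D\rangle=\sum_{i,j}\sum_{l\in\ZZ}d_i^\top H_{i,j+lP}\,d_j.
\]
The terms with $l=0$ add up to $Q_X(D)$. In all other terms $|i-j-lP|>P/2$. For fixed $i$ these differences are distinct, and the same holds for fixed $j$. Using $2\|d_i\|\|d_j\|\le\|d_i\|^2+\|d_j\|^2$ and \eqref{eq:moment}, we obtain
\begin{equation}\label{eq:short}
 Q_X(D)\ge-\Bigl(\gamma'+\sum_{|l|>P/2}b_l\Bigr)\|D\|_2^2\ge-\Bigl(\gamma'+\frac{C}{\beta^2P^2}\Bigr)\|D\|_2^2.
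\end{equation}

\emph{Arbitrary deviations.} Let $P'=\lfloor P/2\rfloor\ge2$. Let $\psi_k$ be proportional to $\sin(\pi k/P')$ for $0\le k\le P'$ and zero otherwise, with $\sum_k\psi_k^2=1$. Then
\begin{equation}\label{eq:sine}
 \sum_k(\psi_{k+1}-\psi_k)^2=4\sin^2\frac{\pi}{2P'}\le\frac{\pi^2}{P'^2}.
\end{equation}
By the triangle inequality in $\ell^2$, the numbers $s_l:=\sum_k(\psi_{k+l}-\psi_k)^2$ satisfy $s_l\le\pi^2l^2/P'^2$.

For $t\in\ZZ$ put $D^t=(\psi_{k-t}d_k)_k$. Each $D^t$ satisfies \eqref{eq:short}, and $\sum_t\|D^t\|_2^2=\|D\|_2^2$. Since $\sum_t\psi_{i-t}\psi_{j-t}=1-\frac12s_{i-j}$,
\[
 Q_X(D)=\sum_tQ_X(D^t)+\frac12\sum_{i\ne j}s_{i-j}\,d_i^\top H_{ij}d_j.
\]
By \eqref{eq:moment}, the last sum is at most $C(\beta P)^{-2}\|D\|_2^2$ in absolute value. \qed

\section{Proof of Results in Section~\ref{sec:4}}\label{app:4}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: extension of the models.} Fix a smooth radial cutoff $\phi$ that equals $1$ on the ball of radius $4$ and vanishes outside the ball of radius $5$. Its first three derivatives are bounded independently of the dimension. For the analysis only, define
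\[
 f_k=f+\phi\Bigl(\frac{\cdot-a_k}{r}\Bigr)(\hat f_k-f),\qquad
 q_k=q+\phi\Bigl(\frac{\cdot-a_k}{r}\Bigr)(\hat q_k-q).
\]
The function $\|\cdot\|^3$ has a $6$-Lipschitz Hessian. By Taylor's theorem and the product rule, there is $C_0=C_0(L_f,L_g)$ such that, for $j=0,1,2$,
\begin{equation}\label{eq:blend}
 \|\partial^j(q_k-q)\|\le C_0r^{3-j},\qquad \|\nabla^j(f_k-f)\|\le C_0(1+A)r^{3-j}.
\end{equation}
The second derivatives of these differences are Lipschitz with constants $C_0$ and $C_0(1+A)$. Set
\[
 A=2\bigl(1+5L_f+8L_fC_0/\mu\bigr).
\]
Take $c$ small enough that $r\le1$, $C_0r^2\le\mu/8$ and $C_0(1+A)r^2\le L_f$. Then, for any anchors,
\[
 \|\nabla_yf_k\|\le2L_f,\qquad\|\partial_xq_k\|\le2L_g,\qquad\|I-\beta\partial_yq_k\|\le\theta.
\]
So both $(f_k,q_k)$ and the true system are $K$-regular for some $K=K(L_f,L_g,\mu)$.

From now on $\Psi$ denotes the cycle cost of the extended system, and $\cC$ that of the true system. By Lemma~\ref{lem:stab} we may choose $M=M(L_f,L_g,\mu)\ge1$ so that $\nabla^2\Psi$ is $M$-Lipschitz in $\|\cdot\|_2$. By Lemma~\ref{lem:filter}, the responses of the two systems to the same $X$ differ by at most
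\begin{equation}\label{eq:resp}
 2C_0r^3/\mu\le r/4
\end{equation}
in each round. Hence, for all $X$ and all anchors,
\begin{equation}\label{eq:val}
 |\Psi(X)-\cC(X)|\le CPr^3.
\end{equation}
If the trajectory of the extended system lies within $3r$ of the anchors, then it is the unique model trajectory of Section~\ref{sec:4}, and the two meanings of $\Psi$ agree near $X$. The next step shows that this is always the case.

\emph{Step 2: the trajectory stays near the anchors.} We claim that $\|z_k-a_k\|\le2r$ for all $k$ at the start of every iteration. The initialization gives $\|\bar y-y^*(x^0)\|\le r$, so the claim holds initially by \eqref{eq:resp}.

By Lemma~\ref{lem:filter}, a step of length at most $s$ moves each $z_k$ by at most $(1+4L_g/\mu)s\le r$. After the step, all distances are therefore at most $3r$. Let $I$ be the set of rounds that are then renewed, and mark the objects after the renewal by primes. We have $\|q'_k-q_k\|\le2C_0r^3$ for $k\in I$, and $q_k'=q_k$ otherwise. Lemma~\ref{lem:filter} gives
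\begin{equation}\label{eq:shift}
 \|Z'-Z\|_\infty\le4C_0r^3/\mu\le r,\qquad\|Z'-Z\|_1\le4C_0r^3|I|/\mu.
\end{equation}
Since $\|z_k-a'_k\|\le r$ for every $k$, we get $\|z_k'-a'_k\|\le2r$. This proves the claim.

\emph{Step 3: every renewal lowers $\Psi$.} For $k\in I$ we have $r<\|z_k-a_k\|\le3r$ and $\|z_k-a'_k\|\le r/2$. By \eqref{eq:models} and Taylor's theorem,
\[
 f'_k(z_k)-f_k(z_k)\le\frac{L_f}6\Bigl(\frac18+27\Bigr)r^3+\frac A8r^3-Ar^3\le\Bigl(5L_f-\frac A2\Bigr)r^3.
\]
Each $f'_k$ is $2L_f$-Lipschitz in $y$. So \eqref{eq:shift} and the choice of $A$ give
\begin{equation}\label{eq:renew}
 \Psi'(X)-\Psi(X)\le\Bigl(\frac{8L_fC_0}{\mu}+5L_f-\frac A2\Bigr)r^3|I|=-r^3|I|.
\end{equation}

\emph{Step 4: every step lowers $\Psi$.} Write $G=\nabla\Psi(X)$ and $H=\nabla^2\Psi(X)$. A global minimizer $D$ of the cubic subproblem satisfies \citep{np}
\begin{equation}\label{eq:opt}
 G+HD+\tfrac M2\|D\|_2D=0,\qquad H+\tfrac M2\|D\|_2I\succeq0.
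\end{equation}
In particular $\langle G,D\rangle\le0$. For $t\in[0,1]$, the Lipschitz bound on $\nabla^2\Psi$ and \eqref{eq:opt} give
\begin{equation}\label{eq:step}
 \Psi(X+tD)-\Psi(X)\le\Bigl(t-\frac{t^2}2\Bigr)\langle G,D\rangle-\Bigl(\frac{t^2}4-\frac{t^3}6\Bigr)M\|D\|_2^3
 \le-\frac M{12}\|tD\|_2^3.
\end{equation}
Every iteration except the last thus lowers $\Psi$ by at least $Ms^3/12+r^3|I|$. By \eqref{eq:val}, $\Psi$ starts below $P\Phi(x^0)+CPr^3$ and stays above $P\inf f-CPr^3$. The numbers of iterations and of renewals are therefore at most $CP(1+\Delta/r^3)$. The initialization takes at most $2+\Delta/(\beta\mu r)$ queries. Since $P\le C/(\beta\sqrt\gamma)$, both totals obey the stated bound.

\emph{Step 5: the output.} Let $X^+=X+D$, where $\|D\|_2\le s$. By \eqref{eq:opt},
\[
 \|\nabla\Psi(X^+)\|_2\le Ms^2,\qquad\nabla^2\Psi(X^+)\succeq-\tfrac32MsI.
\]
Lemma~\ref{lem:stab} and \eqref{eq:blend} transfer these bounds to the true system:
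\[
 \|\nabla\cC(X^+)\|_\infty\le Cr^2,\qquad\nabla^2\cC(X^+)\succeq-CrI,
\]
with $C$ independent of $c$. By Lemma~\ref{lem:ims} and $\sqrt\eps\le\gamma$, every deviation $D'$ then satisfies
\[
 Q_{X^+}(D')\ge-C(c+c^2)\gamma\|D'\|_2^2.
\]
For small $c$, the strategy $X^+$ is therefore a dynamic $(\eps,\gamma)$-SOSP. Finally, $\Psi$ never increases by \eqref{eq:renew} and \eqref{eq:step}. So \eqref{eq:val} gives $\cC(X^+)/P\le\Phi(x^0)+Cr^3$. \qed

\subsection{Proof of Corollary~\ref{cor:online}}

The initialization consists of playing $x^0$ repeatedly. To renew round $k$, the leader plays the actions $x_{k-S},\dots,x_k$ of its current periodic strategy and queries the last pair. We show that $S=\cO(\log(2/\eps))$ is enough.

By the iteration bound of Theorem~\ref{thm:upper}, all actions lie within some distance $B$ of $x^0$ that is polynomial in $1/\eps$. For any such actions,
\[
 \|y_{t+1}-y^*(x^0)\|\le(1-\beta\mu)\|y_t-y^*(x^0)\|+\beta L_gB.
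\]
Hence the actual follower, and the true periodic response to the current strategy, both stay within $B'=\max\{\Delta,L_gB/\mu\}$ of $y^*(x^0)$. After $S$ common actions they differ by at most $2B'(1-\beta\mu)^S$, which is at most $r/4$ for some $S=\cO(\log(2/\eps))$. By \eqref{eq:resp}, the queried pair is then within $r/2$ of $z_k$, as Algorithm~\ref{alg:ccrn} requires. \qed

\section{Proof of Results in Section~\ref{sec:5}}\label{app:5}

In this appendix, $C_1,C_2,C_3$ are absolute constants that do not depend on $\delta$.

\subsection{Verification of the Assumptions}

Assumption~\ref{as:g} is clear. By Proposition~\ref{prop:carmon} and \eqref{eq:par}, $|h_i|\le\eta\delta$, and $\nabla^2h_i$ is bounded by $c_1$ and is $c_1$-Lipschitz. Taylor's theorem with a unit step then gives $\|\nabla h_i\|\le2+c_1/2$.

On the set $\|y\|\ge\Lambda/4$, the derivatives of orders $1$ to $3$ of $J\arg y$ and of $\|y\|/\Lambda$ are bounded by absolute constants, because $J\le\Lambda$ and $\Lambda\ge1$. So the first three derivatives of each $b_i$ are bounded by absolute constants. Each $y$ lies in the support of at most three of the $b_i$.

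The square root term and the term $\delta V$ in \eqref{eq:hard} also have their first three derivatives bounded by absolute constants. The two quadratic terms have bounded constant Hessians and do not involve $y$. Hence $\nabla_yf$, $\nabla^2f$ and $\nabla^3f$ are bounded by an absolute constant times $\sigma$. The same is true of $\Phi(0)-\inf f$, since $y^*(0)=0$, $\Phi(0)=0$ and $f\ge\sigma\delta(\min V-3)$. For small $c_0$, Assumptions~\ref{as:f} and~\ref{as:init} follow.

\subsection{Proof of Lemma~\ref{lem:tour}}

Let $X=(u_k,w^k)_k$ be a dynamic $(\eps,\gamma)$-SOSP with response $(y_k)$. By \eqref{eq:par},
\begin{equation}\label{eq:tol}
 \eps/\sigma\le\gamma/\sigma\le\delta^3/\Lambda^2.
\end{equation}
With $e_k$ as in \eqref{eq:rot}, put
\[
 \rho_k=\|y_k\|/\Lambda,\qquad\bar\rho_k=\min\{\rho_k,1\},\qquad\tau_k=\frac{\|e_k\|^2}{\sqrt{1+\|e_k\|^2}}.
\]
We use two elementary inequalities:
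\begin{equation}\label{eq:elem}
 |\rho_{k+1}-\rho_k|\le\|e_k\|/N,\qquad\|e_k\|\le a+2\tau_k/a\quad(0<a\le1).
\end{equation}
The first follows from \eqref{eq:rot}. For the second, note that $\tau_k\ge a\|e_k\|/\sqrt2$ when $\|e_k\|\ge a$.

The dynamics \eqref{eq:rot} are linear. Any finitely supported change $(v_k)$ of the response is therefore produced exactly by the deviation that leaves $w$ fixed and changes $u_k$ by
\begin{equation}\label{eq:dev}
 d_k=v_k+\frac{v_{k+1}-v_k}{\alpha}=\Gamma v_k+\frac{v_{k+1}-Rv_k}{\alpha}.
\end{equation}
By Proposition~\ref{prop:exp}, $\sum_k\langle G_k,d_k\rangle$ and $Q_X(D)$ are the first two derivatives of $t\mapsto\cE_X(tD)$ at $0$.

For a bounded sequence $(a_k)$, let $\av(a)$ be the limit of $S^{-1}\sum_{0<k<S}a_k$ as $S\to\infty$ along a fixed free ultrafilter. This average is linear, monotone and shift invariant. For a periodic sequence it is the mean over one period.

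\emph{Step 1: the follower cannot stay near the origin.} Let $N_0=\lceil4N/\sqrt\delta\rceil$. We claim that any $N_0$ consecutive rounds contain one with $\rho_k>\frac14$. If not, after shifting time we have $\rho_k\le\frac14$ for $0<k<N_0$. Take $v_k=\sin(\pi k/N_0)R^k(1,0)^\top$ for these $k$, and $v_k=0$ otherwise. As in \eqref{eq:sine},
\[
 \sum_k\|d_k-\Gamma v_k\|^2\le\frac{\pi^2}{\alpha^2N_0^2}\|v\|_2^2\le\frac{\pi^2\delta}{16\Lambda^2}\|v\|_2^2,
\]
and so $\|D\|_2\le3\|v\|_2$. The Hessian of $\sqrt{1+\|e\|^2}$ is at most $I$. Where $\|y\|\le\Lambda/4$, the Hessian of $V(\|y\|/\Lambda)$ is at most $-2I/\Lambda^2$, and all $b_i$ vanish together with their derivatives. Since $\delta\le\frac1{50}$,
\[
 \frac{Q_X(D)}\sigma\le\Bigl(\frac{\pi^2}{16}+18\delta-2\Bigr)\frac{\delta}{\Lambda^2}\|v\|_2^2\le-\frac\delta{\Lambda^2}\|v\|_2^2.
\]
But Definition~\ref{def:sosp} and \eqref{eq:tol} give $Q_X(D)/\sigma\ge-9\delta^3\|v\|_2^2/\Lambda^2$. This contradiction proves the claim.

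Suppose now that $\rho_k>\frac14$, and consider the rounds $j=k,\dots,k+N-1$. If $\sum_j\tau_j<N/512$, then \eqref{eq:elem} with $a=\frac1{16}$ gives $\sum_j\|e_j\|<N/8$, and hence $\rho_j>\frac18$ for all these $j$. In either case $\sum_j(\bar\rho_j^2+\tau_j)\ge N/512$. By the claim, every block of $N_0+N\le6N/\sqrt\delta$ consecutive rounds contains such a stretch. Therefore
\begin{equation}\label{eq:A}
 \av(\bar\rho^2)+\av(\tau)\ge\sqrt\delta/3072.
\end{equation}

\emph{Step 2: radial scaling.} Let $\kappa_k(t)=f(tu_k,w^k,ty_k)/\sigma$ and $U=\delta^2\Lambda^{-2}\av(\|u\|^2)$. In \eqref{eq:dev}, take $v_k=y_k$ for $0<k\le S$, and $v_k=0$ otherwise. The deviation $tD$ multiplies $(u_k,y_k)$ by $1+t$ for $0<k<S$. It affects only two other rounds, and their contributions to the first two derivatives are bounded independently of $S$. We apply Definition~\ref{def:sosp}, divide by $S$ and pass to the limit. Using \eqref{eq:tol} and $\|u_k\|\le1+\|u_k\|^2$, we find
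\begin{equation}\label{eq:var}
 |\av(\kappa'(1))|\le\delta^3+\delta U,\qquad\av(\kappa''(1))\ge-\delta U.
\end{equation}
Scaling preserves the angle of $y_k$. So, up to a term independent of $t$,
\[
 \kappa_k(t)=\sqrt{1+t^2\|e_k\|^2}+t^2\frac{\delta^2}{\Lambda^2}\|u_k\|^2+\delta V_k(t\rho_k),
\]
where $V_k=V+\eta_k\varphi$ for some number $\eta_k$ with $|\eta_k|\le3\eta$. On $[0,1]$ we have $\rho^2V''(\rho)-\rho V'(\rho)=-8\rho^4$, and $\varphi'$ is supported in $[\frac14,\frac12]$. Fix $\eta$ so small that $3\eta|\rho^2\varphi''-\rho\varphi'|\le\rho^4$ for all $\rho$. Since $V_k$ is constant on $[2,\infty)$, there is $C_1$ such that
\[
 |\rho_kV_k'(\rho_k)|\le C_1\bar\rho_k^2,\qquad
 \rho_k^2V_k''(\rho_k)-\rho_kV_k'(\rho_k)\le-7\bar\rho_k^4+C_1\mathbf 1_{\rho_k>1}.
\]
At $t=1$, the square root has first derivative $\tau_k$ and second derivative at most $\tau_k$. The first and second derivatives of the quadratic term are equal. Hence
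\begin{align*}
 \av(\kappa'(1))&\ge\av(\tau)+2U-C_1\delta\av(\bar\rho^2),\\
 \av(\kappa''(1)-\kappa'(1))&\le-7\delta\av(\bar\rho^4)+C_1\delta\av(\mathbf 1_{\rho>1}).
\end{align*}
We combine these with \eqref{eq:var} and with $\av(\bar\rho^2)^2\le\av(\bar\rho^4)$ to obtain
\begin{align}
 \av(\tau)+U&\le C_1\delta\av(\bar\rho^2)+\delta^3,\label{eq:B}\\
 7\av(\bar\rho^2)^2&\le C_1\av(\mathbf 1_{\rho>1})+2U+\delta^2.\label{eq:C}
\end{align}

\emph{Step 3: a long stretch close to a rotation.} We claim that some round $k$ satisfies
\begin{equation}\label{eq:good}
 \rho_k>1\qquad\text{and}\qquad\sum_{j=k}^{k+N-1}\tau_j\le N/32.
\end{equation}
If not, then $\mathbf 1_{\rho_k>1}\le\frac{32}N\sum_{j=k}^{k+N-1}\tau_j$ for all $k$, and so $\av(\mathbf 1_{\rho>1})\le32\av(\tau)$. By \eqref{eq:B} and \eqref{eq:C},
\[
 7\av(\bar\rho^2)^2\le(32C_1+2)\bigl(C_1\delta\av(\bar\rho^2)+\delta^3\bigr)+\delta^2.
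\]
This quadratic inequality gives $\av(\bar\rho^2)\le C_2\delta$. Then \eqref{eq:B} gives $\av(\bar\rho^2)+\av(\tau)\le C_3\delta$. We fix $\delta<(3072\,C_3)^{-2}$, so that this contradicts \eqref{eq:A}. The claim follows.

\emph{Step 4: counting sectors.} Take $k$ as in \eqref{eq:good}. By \eqref{eq:elem} with $a=\frac14$, we have $\sum_{j=k}^{k+N-1}\|e_j\|\le N/2$, and hence $\|y_j\|\ge\Lambda/2$ for $k\le j\le k+N$.

Let $\omega_j\in(-\pi,\pi]$ be the angle from $Ry_j$ to $y_{j+1}$. Two vectors of length at least $\Lambda/2$ that form the angle $\omega_j$ are at distance at least $\Lambda|\sin(\omega_j/2)|\ge\Lambda|\omega_j|/\pi$. By \eqref{eq:rot}, $|\omega_j|\le\pi\|e_j\|/N$, and so $\sum_j|\omega_j|\le\pi/2$.

Lift the angles of the $y_j$ to real numbers $\vartheta_j$ with $\vartheta_{j+1}=\vartheta_j+2\pi/N+\omega_j$. Then $\vartheta_{k+N}\ge\vartheta_k+3\pi/2$. Every point of $[\vartheta_k,\vartheta_k+3\pi/2)$ thus lies in some interval $[\vartheta_j,\vartheta_{j+1})$. That interval extends beyond $[\vartheta_j,\vartheta_j+2\pi/N)$ by at most $|\omega_j|$. It follows that the arcs $[\vartheta_j,\vartheta_j+2\pi/N)$ cover a subset of the circle of length at least $\pi$.

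Each arc has length $2\pi/N$, so at least $N/2$ of the points $y_j$ are distinct. Since $J\le N$, the arcs that start in any one sector cover length at most $4\pi/J$. So at least $J/4$ sectors are visited. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:par} and the choice of $\gamma_0$, there is $c'>0$, depending only on $L_f$ and $\Delta$, such that
\[
 N\ge\frac{c'}{\beta\mu\sqrt\gamma},\qquad J\ge c'\gamma^{-1/2},\qquad T\ge c'\eps^{-3/2}.
\]
The dimension $m=2+Jd$ is polynomial in $1/\eps$. Part (i) now follows from Lemma~\ref{lem:tour}.

For part (ii), consider an algorithm that makes fewer than $JT/12$ queries. The response to its output does not depend on the functions $F_i$ except through the output itself, because $g$ is fixed. Fix an enumeration of $\ZZ$. For each sector $i$, let $k$ be the first round in this enumeration at which $y_k$ lies in sector $i$ with $\|y_k\|\ge\Lambda/2$, and define the \emph{candidate} $\hat w_i=w^k_i/\ell$. If there is no such round, put $\hat w_i=0$.

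At such a round $b_i(y_k)=1$. Since $q$ does not depend on $w$, the $w_i$-block of $G_k$ equals
\[
 \sigma\ell^2\nabla\widehat F_i(\hat w_i)=2\eps\nabla\widehat F_i(\hat w_i).
\]
So, by Lemma~\ref{lem:tour}, if the output is a dynamic $(\eps,\gamma)$-SOSP, then
\begin{equation}\label{eq:solved}
 \|\nabla\widehat F_i(\hat w_i)\|\le\tfrac12\quad\text{for at least $J/4$ indices $i$.}
\end{equation}

The derivatives of $f$ at $(u,w,y)$ depend on $F_i$ only if $y$ lies in the support of $b_i$. In that case they depend on it only through the derivatives of $\widehat F_i$ at $w_i/\ell$. Let $n_i$ be the number of queries with $y$ in the support of $b_i$. Each query counts for at most three indices, so $\sum_in_i<JT/4$.

Fix $i$. List the points $w_i/\ell$ of those $n_i$ queries, followed by $\hat w_i$, repeated as often as needed. If the other functions $F_j$ are regarded as part of the random seed, this list is generated by a randomized algorithm with oracle access to $\widehat F_i$. By Proposition~\ref{prop:carmon} and a union bound over $i$, with probability at least $3/4$ the first $T$ points of every list have gradient norm greater than $\frac12$.

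On this event, $\|\nabla\widehat F_i(\hat w_i)\|\le\frac12$ forces $n_i\ge T$. Then \eqref{eq:solved} would give $\sum_in_i\ge JT/4$, which is false. The algorithm therefore succeeds with probability at most $1/4$. \qed

\end{document}
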